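# A Note on the Glauber Dynamics for Markov Random Fields of Bounded Fugacity

Claude

*Autonomous unpublished manuscript*

MR Subject Classifications: 68W20, 60J10, 82B20

**Abstract**

Take a random subset of the vertices of a graph with maximum degree $\Delta\ge3$, in which the conditional odds that a vertex is present depend only on its neighbors and never exceed $\lambda$. The interactions may be many-body, hard or soft, repulsive or attractive. We show that no such model has a phase transition before the hard-core model does. If $\lambda<\lambda_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$, then there is at most one Gibbs measure on an infinite graph, and the Glauber dynamics on $n$ vertices has spectral gap $\Omega(1/n)$. The mixing time is $O(n\log n)$ when, in addition, $\Delta$ is fixed and the nonzero odds are bounded below. The threshold is best possible for every $\Delta\geq 3$.

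## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ vertices and maximum degree at most $\Delta$, and write $\Gamma(v)$ for the neighborhood of $v$. A *rule* is a collection of functions $\beta_v:2^{\Gamma(v)}\to[0,1]$. We call a distribution $\mu$ on the subsets of $V$ a *field of fugacity at most $\lambda$* if, for some rule,

$$\mu(\sigma\cup\{v\})=\lambda\,\beta_v(\sigma\cap\Gamma(v))\,\mu(\sigma)\qquad\text{whenever }v\notin\sigma. \tag{1}$$

These are exactly the binary Markov random fields on $G$ whose conditional odds are at most $\lambda$. On an infinite graph, a *Gibbs measure* for the rule is a measure under which the odds of $v\in\sigma$, given all other vertices, are $\lambda\beta_v$.

The hard-core model has $\beta_v=1$ on the empty set and $\beta_v=0$ elsewhere. Another example is the weight $\lambda^{|\sigma|}$ on any down-closed family whose minimal excluded sets are cliques of $G$. For an attractive example, fix a list of cliques and multiply $\lambda^{|\sigma|}$ by a penalty for each clique that $\sigma$ meets.

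Luby and Vigoda [15] proved rapid mixing for the hard-core model on triangle-free graphs when $\lambda<2/(\Delta-2)$, and Vigoda [18] showed that triangles do no harm. In (1), however, triangles do more than close short cycles. They allow interactions among three or more vertices, so that one neighbor may cancel the effect of another. We ask whether some local rule can exploit this, and produce a phase transition at a smaller fugacity than the hard-core rule does.

The hard-core model itself is now well understood. Weitz [19] proved decay of correlations for

$$\lambda<\lambda_c(\Delta)=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^\Delta}\sim\frac e\Delta,$$

and optimal mixing in this range was reached in [1, 9, 6, 7]. Weitz's method extends to repulsive pair interactions, on graphs [13] and in the continuum [16]. Lu, Yang and Zhang [14] extended it to independent sets of hypergraphs. Their parameter is the number of hyperedges at a vertex, which can be exponential in our $\Delta$.

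For the whole class (1), the conditions known to us stop near $1/\Delta$. Dobrushin's condition gives $\lambda<1/(\Delta-1)$, and disagreement percolation [3] gives $\lambda<1/(\Delta-2)$. The matrix criterion for down-closed families [5, 10] goes no further when only the degree is known. In the continuum, attractive pair potentials are treated in [2] and repulsive many-body potentials in [12].

One step $\sigma_t\to\sigma_{t+1}$ of the *Glauber dynamics* for $\mu$ is the following.

- Pick a uniformly random vertex $v$, and let $R=\lambda\beta_v(\sigma_t\cap\Gamma(v))$.
- With probability $R/(1+R)$, set $\sigma_{t+1}=\sigma_t\cup\{v\}$.
- Otherwise, set $\sigma_{t+1}=\sigma_t\setminus\{v\}$.

The support of $\mu$ is down-closed, so the chain is irreducible on it.

**Theorem 1** *Let $\Delta\ge3$, $0<\epsilon<1$ and $0<\lambda\le(1-\epsilon)\lambda_c(\Delta)$. Let $G$ have maximum degree at most $\Delta$.*

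*(a) If $G$ has $n$ vertices, then the Glauber dynamics for every field of fugacity at most $\lambda$ has spectral gap $\Omega(1/n)$. The constant depends only on $\epsilon$.*

*(b) If also every nonzero value of $\lambda\beta_v$ is at least $b>0$, then the mixing time is $O(n\log n)$. The constant depends only on $\Delta$, $\epsilon$ and $b$.*

*(c) If $G$ is countably infinite, then every rule has at most one Gibbs measure.*

For $\lambda>\lambda_c(\Delta)$ all three statements fail for the hard-core rule. It has several Gibbs measures on the $\Delta$-regular tree, and Mossel, Weitz and Wormald [17] proved exponentially slow mixing just above the threshold.

The proof does not use a self-avoiding walk tree. We reveal the neighbors of a vertex one at a time, as in the recursive couplings of [3, 11, 8]. The cost of a disagreement depends on its marginal probability, as in the potential method [13]. The new ingredients are an adaptive order of revealing and a potential function that controls attraction.

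## 2 Background

The mixing time is the number of steps after which the chain, from its worst starting state, is within variation distance $1/e$ of $\mu$.

A *pinning* $\tau$ fixes the status of finitely many vertices, and is required to have positive probability. Let $v$ be unpinned, with *marginal* $x=\mu(v\in\sigma\mid\tau)>0$. The *influence* of $v$ on a function $F$ is

$$\delta=\mathbf E[F\mid\tau,\,v\in\sigma]-\mathbf E[F\mid\tau,\,v\notin\sigma].$$

We set $\delta=0$ if $x=0$. Say that $\mu$ has *total influence at most $\eta$* if $|\delta|\le\eta$ for all $\tau$, all $v$ and all $F=\sum_w\pm\mathbf 1_{w\in\sigma}$. This implies spectral independence [1], in the absolute form used in [6, 7].

For $\phi\in(0,\infty)^V$, let $\phi*\mu$ be proportional to $\mu(\sigma)\prod_{v\in\sigma}\phi_v$. For $U\subseteq V$, let $\mathrm{Ent}_UF$ be the entropy of $F\geq 0$ conditional on the configuration outside $U$, averaged over that configuration.

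**Theorem 2 (Chen, Feng, Yin and Zhang [6] and [7, Lemmas 2.3 and 2.5])** *Let $\mu$ be a distribution on the subsets of an $n$-element set $V$.*

*(i) Suppose $\phi*\mu$ has total influence at most $\eta$ for all $\phi\in(0,1]^V$, and let $0<\theta<1$. Then the spectral gap of the Glauber dynamics for $\mu$ is at least a positive constant, depending only on $\eta$ and $\theta$, times the smallest gap over all pinnings of $\theta*\mu$.*

*(ii) Suppose the same bound holds for all $\phi\in(0,1+\epsilon]^V$. Suppose also that the odds of a vertex under any pinning are at most $\zeta$, and at most $\zeta$ times its odds under any restriction of that pinning. Then there is $r=r(\eta,\epsilon,\zeta)$ such that, for $r\le\ell\le n$ and a uniformly random $\ell$-subset $U$,*

$$\mathrm{Ent}_VF\le(en/\ell)^{r+1}\,\mathbf E_U\,\mathrm{Ent}_UF .$$

## 3 Analysis

Write $\bar y=1-y$ and $y_+=\max\{y,0\}$. We use the constants

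$$d=\Delta-1,\quad p=\frac1d,\quad q=1-p,\quad h=\frac pq,\quad \kappa=q^d,\quad D=\frac1\kappa,\quad g=\frac1{4\kappa\bar\kappa}.$$

Thus $1+h=1/q$ and $\lambda_c=Dh$. Note that $\lambda_c\le4$, $d\lambda_c\le8$ and $\Delta\lambda_c\le12$.

A *star* of size $j$ consists of a $j$-element set $S$, a distribution $\nu$ on its subsets, a function $\beta:2^S\to[0,1]$ with mean $m=\nu(\beta)>0$, and a real function $f$. We put $\nu'=\beta\nu/m$, and require that adding an element to a set multiplies its probability by at most $\lambda_c$, under both $\nu$ and $\nu'$. The quantity of interest is

$$\Psi=\nu'(f)-\nu(f).$$

In the application, $S$ is the set of unpinned neighbors of a vertex, and $\nu,\nu'$ are their laws when that vertex is absent and present.

For $u\in S$, let $x$ and $x'$ be its marginals under $\nu$ and $\nu'$. Let $\delta$ and $\delta'$ be its influences on $f$ under these two measures. Let $a_u$ be the $\nu$-mean of $\beta$ given that $u$ is present, with $a_u=1$ if $x=0$.

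Conditioning on the absence or presence of $u$ gives two stars of size $j-1$, which we mark with subscripts 0 and 1. The second exists only if $x'>0$; otherwise we omit its terms. We have

$$mx'=xa_u,\qquad m(1-x')=(1-x)m_0,$$

and

$$\Psi=(1-x')\Psi_0+x'\Psi_1+(x'-x)\delta, \tag{2}$$

$$\Psi=(1-x)\Psi_0+x\Psi_1+(x'-x)\delta'\qquad\text{if }x'\ge x. \tag{3}$$

Identity (2) changes $u$ while the center of the star is absent, and (3) changes it while the center is present. The choice between these two routes is borrowed from the treatment of triangles in [18].

Suppose that marginal times absolute influence is at most $B$ under all pinnings of $\nu$ and $\nu'$. Using (2) when $x'\le x$ and (3) otherwise, induction gives

$$|\Psi|\le jB. \tag{4}$$

Call a star *tame* if, under every pinning of $\nu$ or of $\nu'$, each influence on $f$ and the corresponding marginal satisfy

$$|\delta|\le1,\qquad x|\delta|\le p.$$

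Tameness passes to the two smaller stars. Define

$$k=q^j,\qquad a=\min_{u\in S}a_u,\qquad s=\frac{m(jp-\Psi)}q,$$

with $a=1$ if $S$ is empty. We call $s$ the *slack*. Our potential function is

$$\Phi(a,k,m)=\frac g2\,\bar k\,a^2\min\Big\{1,\frac mc\Big\}^2,\qquad\text{where } c=c(a,k)=\max\Big\{\frac{a+k}2,\frac a{\sqrt2}\Big\}.$$

It is nondecreasing in $a$, because $a/c$ is.

**Lemma 3** *Every tame star of size $j\le d$ satisfies $s\ge(m-k)_+$ and $s\ge\Phi(a,k,m)$.*

To see the purpose of the two bounds, let $\nu$ be the product measure with marginals $p$, let $\beta$ be the hard-core rule, and let $f$ be minus the cardinality. Then $m=k$, $a=0$ and $s=0$, so the first bound is tight. It is the only bound that the theorem needs, but its induction breaks down when every neighbor attracts the center. The second bound provides extra slack in that situation.

**Proof of Theorem 1:**

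Let $\mu$ be a field or a Gibbs measure as in the theorem. Fix $L\ge0$ and $M<\infty$. Let $\mathcal F$ be the class of measurable functions with $|F|\le M$ such that, for every $w$, $|F(\sigma)-F(\sigma\setminus\{w\})|\le L$ almost surely. By (1), the law of $\sigma\setminus\{v\}$ is at most $(1+\lambda)\mu$. Hence $F_v(\sigma)=F(\sigma\setminus\{v\})$ lies in $\mathcal F$ whenever $F$ does. We claim that every influence on every $F\in\mathcal F$ satisfies

$$|\delta|\le68L/\epsilon. \tag{5}$$

Let $A$ and $B$ be the suprema of $|\delta|$ and $x|\delta|$ over $F\in\mathcal F$, over pinnings, and over vertices with at most $d$ unpinned neighbors. Both are finite.

Take any $F\in\mathcal F$, any $\tau$ and any unpinned $v$ with marginal $x>0$. Let $S$ be the set of unpinned neighbors of $v$. Let $\nu$ be the law of $\sigma\cap S$ given $\tau$ and $v\notin\sigma$, and let $\beta$ be $\beta_v$ with the pinned values inserted. By (1), $x=\lambda m/(1+\lambda m)$, and $\nu'$ is the law of $\sigma\cap S$ given $\tau$ and $v\in\sigma$.

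Given $\tau$ and $\sigma\cap S$, the conditional mean of $F_v$ does not depend on whether $v$ is present. Call this mean $f$. We obtain a star, and the influence of $v$ on $F$ satisfies $|\delta|\le L+|\Psi|$.

Each influence in this star is an influence on $F_v$ under a pinning that includes $v$. Every $u\in S$ then has at most $d$ unpinned neighbors, so the bounds $A$ and $B$ apply to it. By (4),

$$A\le C:=L+dB.$$

Suppose $C>0$ and $|S|\le d$. Enlarge $S$ to size $d$ by adding elements that are never present. The stars with functions $\pm f/C$ are tame, and Lemma 3 gives

$$\frac{m|\Psi|}C\le m-q(m-\kappa)=p\Big(m+\frac1{\lambda_c}\Big).$$

Therefore

$$x|\Psi|\le Cp\,\frac{\lambda m+\lambda/\lambda_c}{1+\lambda m}\le Cp\,(1-\epsilon/5).$$

Since $dx\le8$, we get $dB\le8L+(1-\epsilon/5)C$, and so $C\le45L/\epsilon$. For an arbitrary vertex, (4) now gives $|\delta|\le L+\Delta B\le3C/2$. This proves (5).

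*Part (a).* By (5) with $L=1$, every $\phi*\mu$ with $\phi\le1$ has total influence at most $68/\epsilon$. Take $\theta=1/24$, so that $\theta\lambda\Delta\le1/2$. Under any pinning of $\theta*\mu$, path coupling [4] in the Hamming metric contracts by the factor $1-1/(2n)$, so the gap is at least $1/(2n)$. Now apply Theorem 2(i).

*Part (b).* For $\phi\le1+\epsilon$, the field $\phi*\mu$ has fugacity at most $(1-\epsilon^2)\lambda_c$, so its total influence is at most $68/\epsilon^2$. Suppose $v$ has positive odds under some pinning. Under any restriction of that pinning its odds are at least $b(1+\lambda)^{-\Delta}$, as one sees by considering the event that all unpinned neighbors are absent. Thus Theorem 2(ii) applies.

We finish with the argument of Chen, Liu and Vigoda [9]. Given the configuration outside $U$, the components $W$ of $G[U]$ are independent, so $\mathrm{Ent}_UF\le\sum_W\mathrm{Ent}_WF$. Each feasible configuration on $W$ has conditional probability at least $(\min\{b,1\}/5)^{|W|}$, and reaches the empty set by deletions. Standard bounds on the log-Sobolev constant therefore give

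$$\mathrm{Ent}_WF\le C_1^{|W|}\sum_{v\in W}\mathrm{Ent}_{\{v\}}F,\qquad C_1=C_1(b)\geq 1.$$

If $|U|=\lfloor\theta n\rfloor$, a given vertex lies in a component of size $i$ with probability at most $(e\Delta\theta)^i$. Taking $\theta=1/(2e\Delta C_1)$, we obtain $\mathrm{Ent}_VF\le O(1)\sum_v\mathrm{Ent}_{\{v\}}F$ for large $n$. Each step of the chain thus contracts relative entropy by a factor $1-\Omega(1/n)$. The initial relative entropy is $O(n)$, and Pinsker's inequality completes the proof.

*Part (c).* Let $\mu_1,\mu_2$ be Gibbs measures for the same rule. Put $\mu=(\mu_1+\mu_2)/2$ and $F=d\mu_1/d\mu\le2$. These measures have the same conditional law at each vertex, so $F\in\mathcal F$ with $L=0$. By (5) all influences on $F$ vanish. Hence $\mathbf E[F\mid\tau]=1$ for every pinning $\tau$, and $\mu_1=\mu=\mu_2$. ■

The proof of Lemma 3 needs one elementary inequality, which we verify last.

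**Lemma 4** *Let $\kappa\le k\le q$ and $0<a\le1$. Put $c=c(a,k)$ and*

$$K=(1+h)k,\qquad a'=\frac a{1+\lambda_c\bar a},\qquad \psi=\Big(\frac{a'}a\Big)^2\min\Big\{1,\frac{a+k}{a'+K}\Big\}^2 .$$

*Then, for $0\le z\le\lambda_c/(1+\lambda_c)$,*

$$\frac g2a^2\big[\bar k-\bar z\bar K\psi\big]\le\min\Big\{1,\frac ca\Big\}^2\big[ha+z(a-K)_+\big]. \tag{6}$$

**Proof of Lemma 3:**

We use induction on $j$. If $j=0$ then $s=0$ and $k=1$, so both bounds hold. Otherwise we reveal an element $u$ with $a_u=a$. The smaller stars have $K=(1+h)k$ in place of $k$, and $m_1=a$. We set $s_1=0$ if $x'=0$. In every case, induction gives

$$s_0\ge(m_0-K)_+,\qquad xs_1\ge x(a-K)_+.$$

Identity (2) and tameness give

$$s\ge(1-x)s_0+xs_1+hm-\frac{\min\{x,p\}}q\,|a-m|. \tag{7}$$

If $a>m$, then $x'-x=x'(1-m/a)$, and (3) gives

$$s\ge(1-x')\frac{m^2}{m_0^2}\,s_0+\frac{m^2}{a^2}\,(x's_1+ha). \tag{8}$$

Also $s\ge0$, by (4).

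*The bound $s\ge\Phi(a,k,m)$:*

We may assume $a>0$. First we show that $a$ cannot fall too quickly. Let $w\ne u$ have positive marginal, and consider the event that $w$ is present. Requiring also that $u$ be absent retains at least a fraction $1/(1+\lambda_c)$ of the $\beta\nu$-mass of this event, by the condition on $\nu'$. It does not increase the $(1-\beta)\nu$-mass. So the new value of $a_w$ is at least

$$\frac{a_w}{1+\lambda_c(1-a_w)}\ge a'.$$

By induction, $s_0\ge\Phi(a',K,m_0)$.

Put $\chi(y)=\min\{1,y/c\}^2$ with $c=c(a,k)$, and put $H=\frac g2a^2\bar K\psi$. Since $c/c(a',K)\ge\min\{1,(a+k)/(a'+K)\}$, we have $s_0\ge H\chi(m_0)$. We claim that, with $z=\max\{x,x'\}$,

$$s\ge\chi(m)\Big(\bar zH+\min\{1,c/a\}^2\big[ha+z(a-K)_+\big]\Big). \tag{9}$$

If $a\le m$, then $z=x$ and $m_0\ge m$. Here (7) gives $s\ge\bar zs_0+zs_1+ha$. This implies (9), since $\chi$ is nondecreasing and at most 1.

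If $a>m$, then $z=x'$ and $m_0\le m$. Here (8) implies (9), since $\chi(y)/y^2$ is nonincreasing and $m^2\ge c^2\chi(m)$.

By Lemma 4, the right side of (9) is at least $\frac g2\bar ka^2\chi(m)=\Phi(a,k,m)$.

*The bound $s\ge m-k$, when $m>k$ and $a\le2m-k$:*

Insert $s_0\ge m_0-K$ and $xs_1\ge x(a-K)+x(K-a)_+$ into (7). As $m=(1-x)m_0+xa$, we obtain

$$s-(m-k)\ge h(m-k)+x(K-a)_+-\frac{\min\{x,p\}}q\,|a-m|.$$

In the present case $|a-m|\le(m-k)+(k-a)_+$. Moreover $(k-a)_+/q\le(K-a)_+$. So the right side is nonnegative.

*The bound $s\ge m-k$, when $k<m<(a+k)/2$:*

Here $m<c$, and we show that $\Phi(a,k,m)\ge m-k$. For $0<y\le1$ we have

$$y-k\le g\bar ky^2.$$

Indeed, $(y-k)/y^2$ is at most $1/(4k)\le g\bar k$ if $\kappa\le k\le1/2$, and at most $\bar k$ if $k\ge1/2$.

If $c=a/\sqrt2$, then $\Phi=g\bar km^2\ge m-k$. Otherwise $c=(a+k)/2$ and $a\le(1+\sqrt2)k$, so $c\le2k$. The function $(y-k)/y^2$ increases on $(0,2k]$, and hence

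$$\frac{m-k}{m^2}\le\frac{a-k}{2c^2}\le\frac{g\bar ka^2}{2c^2}=\frac{\Phi}{m^2}.$$

This completes the induction. ■

**Proof of Lemma 4:**

Put $t=k/a$, $Y=(1-\psi)/h$ and $\omega=\frac12\max\{1,a/c\}^2$. Thus $t\geq\kappa\geq 1/4$. We have $\omega=\min\{1,2/(1+t)^2\}$ for $t\le1$, and $\omega=1/2$ for $t\ge1$.

Both sides of (6) are affine in $z$. At the two endpoints, (6) becomes

$$J:=g\omega a(k+\bar KY)\le1, \tag{10}$$

$$J+Dg\omega a\bar k\le1+D\max\{h,(1+h)\bar t\,\}. \tag{11}$$

The number $D=(1+h)^{1+1/h}$ decreases from 4 to $e$ as $d$ grows, and satisfies the classical bound $D\le e(1+h/2)$. The function $g=D^2/(4(D-1))$ has derivative between $0$ and $2/9$ on $[e,4]$. So, with $\gamma=D-e$,

$$\gamma\le\min\{1.29,\,1.36h\},\qquad g\le\tfrac43,\qquad g\le1.0751+\tfrac29\gamma\le1.0751+0.303h.$$

We speak of the *slow* case if $a-a'\le hk$, and of the *fast* case otherwise.

In the slow case, $\sqrt\psi=\frac{a'}{a'+K}\cdot\frac{a+k}a\ge1-ht$. Also $\sqrt\psi=(1+t)/(1+t')$, where $t'=t(1+h)(1+Dh\bar a)$. Using $1-\psi\le2(1-\sqrt\psi)$ and $K\bar K\le1/4$, we get

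$$a\bar KY\le2k\bar K\le\frac1{2(1+h)},\qquad a\bar KY\le\frac{1+D\bar a}{2(1+t)}. \tag{12}$$

In the fast case, $\sqrt\psi=(1+Dh\bar a)^{-1}<1-ht$. Using $1-(1+y)^{-2}\le2y/(1+3y/2)$, we get

$$D\bar a>t,\qquad t(2-ht)\le Y\le\frac{2\bar a}{\kappa+3h\bar a/2}\le2D\bar a. \tag{13}$$

In both cases, with $t_1=\min\{t,1\}$,

$$a(k+\bar KY)\le(1+0.133\gamma)/t_1. \tag{14}$$

To see this, note that $ak\le k^2/t_1$. In the slow case, use $k^2+2k\bar K\le1$. In the fast case, $a\bar KY\le D\bar K/2$. The function $k^2+D\bar K/2$ is convex on $[\kappa,q]$, with endpoint values $q^2$ and $\kappa^2+(D-1-h)/2\le1+0.133\gamma$.

*Inequality (10):*

If $t\ge1$, then (14) gives $J\le\frac23(1+0.133\gamma)<1$. So let $t\le1$.

In the slow case, use $ak\le t$, $\omega(t+\frac12)\le\sqrt2-\frac12$ and $\omega t\le\frac12$. By (12),

$$J\le\frac{(1.0751+0.303h)(0.9143+h/2)}{1+h}\le1.$$

In the fast case, $Y\ge7/16$ and $J\le2ga^3(k+\bar KY)/(a+k)^2$. With $a$ and $Y$ fixed, the derivative of this bound in $k$ has the sign of $(1-(1+h)Y)(a-k)-2Y$, which is negative on $[\kappa,a]$. So we may replace $k$ by $\kappa$, and $K$ by $(1+h)\kappa$.

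The arithmetic-geometric mean inequality gives $(a+\kappa)^2\ge(27\kappa/4)^{2/3}a^{4/3}$. Hence, if $\kappa+\bar KY\le P-Qa$, maximizing $a^{5/3}(P-Qa)$ yields

$$J\le\frac{3gP}4\Big(\frac{27\kappa}4\Big)^{-2/3}\Big(\frac{5P}{8Q}\Big)^{5/3}. \tag{15}$$

For $d\le9$, bound the concave function $2\bar a/(\kappa+3h\bar a/2)$ by its tangent at $\bar a=1/5$. This allows

$$Q=\frac{2\kappa(1-(1+h)\kappa)}{(\kappa+0.3h)^2},\qquad P=\kappa+Q(1+0.06Dh).$$

For $d=2,\dots,9$ the right side of (15), rounded up, is

$$0.85,\quad0.83,\quad0.85,\quad0.86,\quad0.87,\quad0.88,\quad0.88,\quad0.88.$$

For $d\ge10$, use $Y\le2D\bar a$ and $2D\bar K=2(D-1-h)\le3.52$. This allows $Q=3.52$ and $P=\kappa+Q$. The right side of (15) is then decreasing in $\kappa$, and $\kappa\ge0.3486$. We obtain

$$J\le0.966\qquad\text{in the fast case, for }d\ge10\text{ and }t\le1. \tag{16}$$

*Inequality (11) for $t\ge3/4$:*

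Put $y=1-t_1\le1/4$. By convexity, $2\omega/t_1=4/(t_1(1+t_1)^2)\le1+3y$. By (14) and $a\bar k\le1/(4t_1)$, the left side of (11) is at most

$$\frac g2(1.68+0.39\gamma)(1+3y)\le(0.904+0.46\gamma)(1+3y).$$

The right side of (11) is at least $1+\gamma h+e(1+h)y$. It remains to note that

$$3(0.904+0.46\gamma)\le e(1+h),\qquad 0.904+0.46\gamma\le1+\gamma^2/1.36\le1+\gamma h.$$

*Inequality (11) for $1/2\le t\le3/4$:*

The function $2t\bar t(1+t)^2$ is log-concave, and is at least $9/8$ at both ends of this interval. Since $a\bar k\le1/(4t)$, we get $g\omega a\bar k\le\frac89g\bar t\le(1+h)\bar t$. So (11) follows from (10).

*Inequality (11) for $t\le1/2$:*

Here $a\bar k=a(1-ta)$ increases with $a$ for fixed $t$, and is at most $\bar t$. If $d\le9$ then $g\le1+h$, and again (11) follows from (10). So let $d\ge10$. Then $g\le1.109$, $D<3$ and $D\bar t\le D-1\le1.87$.

In the fast case, (13) gives $a\bar a>\kappa^2>0.1215$, so $a<0.86$. Hence

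$$\omega a\bar k\le0.86\,\omega\,(1-0.86t)\le0.946\,\bar t,$$

the worst case being $t=\sqrt2-1$. Also $0.946g-1-h\le0.0171$. By (16), the left side of (11) exceeds $D(1+h)\bar t$ by at most $0.966+1.87\cdot0.0171<1$.

In the slow case, (12) bounds the left side of (11) by

$$g\omega\Big[ta^2+\frac{1+D\bar a}{2(1+t)}+Da(1-ta)\Big].$$

The bracket increases with $a$, because $D<3$ and $t\le1/2$. We may therefore put $a=1$. We have $\omega\big(t+\frac1{2(1+t)}\big)\le0.768$, the worst case again being $t=\sqrt2-1$. Thus the left side of (11) exceeds $D(1+h)\bar t$ by at most $0.768\cdot1.109+1.87\cdot0.0751<1$. ■

**Remark:**

The bound (5) holds for every Lipschitz function, so it is a form of coupling independence [8]. Unlike the argument of [18], it does not produce a contracting one-step coupling of the Glauber dynamics, and this is why we rely on Theorem 2. The lower bound $b$ enters only in part (b). Without it, part (a) and $\mu(\emptyset)\ge(1+\lambda)^{-n}$ still show that $O(n^2)$ steps suffice from the empty set. The proof needs $\epsilon>0$, and we make no claim at $\lambda=\lambda_c(\Delta)$.

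## References

[1] N. Anari, K. Liu, and S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. In *FOCS*, 2020.

[2] S. Baguley, A. Göbel, and M. Pappik. Uniqueness of locally stable Gibbs point processes via spatial birth-death dynamics. arXiv:2407.01321, 2024.

[3] J. van den Berg and C. Maes. Disagreement percolation in the study of Markov fields. *Ann. Probab.*, 22(2):749–763, 1994.

[4] R. Bubley and M. Dyer. Path coupling: a technique for proving rapid mixing in Markov chains. In *FOCS*, pages 223–231, 1997.

[5] X. Chen, Z. Chen, Z. Chen, Y. Yin, and X. Zhang. Rapid mixing on random regular graphs beyond uniqueness. In *FOCS*, pages 2170–2193, 2025.

[6] X. Chen, W. Feng, Y. Yin, and X. Zhang. Rapid mixing of Glauber dynamics via spectral independence for all degrees. In *FOCS*, 2021.

[7] X. Chen, W. Feng, Y. Yin, and X. Zhang. Optimal mixing for two-state anti-ferromagnetic spin systems. In *FOCS*, 2022. arXiv:2203.07771.

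[8] X. Chen and X. Zhang. A near-linear time sampler for the Ising model with external field. In *SODA*, 2023.

[9] Z. Chen, K. Liu, and E. Vigoda. Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. In *STOC*, pages 1537–1550, 2021.

[10] A. Göbel, M. Jenssen, M. Michelen, M. Pappik, W. Perkins, and L. Schiller. A simple proof of rapid mixing on random regular graphs beyond uniqueness. arXiv:2606.27545, 2026.

[11] L. A. Goldberg, R. Martin, and M. Paterson. Strong spatial mixing with fewer colors for lattice graphs. *SIAM J. Comput.*, 35(2):486–517, 2005.

[12] T. Helmuth, M. Pappik, and W. Perkins. Simple analyticity criteria for repulsive multi-body potentials. arXiv:2509.04287, 2025.

[13] L. Li, P. Lu, and Y. Yin. Correlation decay up to uniqueness in spin systems. In *SODA*, pages 67–84, 2013.

[14] P. Lu, K. Yang, and C. Zhang. FPTAS for hardcore and Ising models on hypergraphs. arXiv:1509.05494, 2015.

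[15] M. Luby and E. Vigoda. Fast convergence of the Glauber dynamics for sampling independent sets. *Random Structures Algorithms*, 15(3-4):229–241, 1999.

[16] M. Michelen and W. Perkins. Analyticity for classical gasses via recursion. *Comm. Math. Phys.*, 399:367–388, 2023.

[17] E. Mossel, D. Weitz, and N. Wormald. On the hardness of sampling independent sets beyond the tree threshold. *Probab. Theory Related Fields*, 143(3):401–439, 2009.

[18] E. Vigoda. A note on the Glauber dynamics for sampling independent sets. *Electron. J. Combin.*, 8(1):R8, 2001.

[19] D. Weitz. Counting independent sets up to the tree threshold. In *STOC*, pages 140–149, 2006.
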